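# Upper and lower bounds on the damping needed by universal subgradient and proximal bundle methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods U-CS and U-PB of Guigues, Liang and Monteiro adapt to the unknown strong convexity $\mu$ of a composite objective when a damping parameter $\chi$ in their acceptance test is positive. Whether $\chi=0$ suffices was left open. This paper shows that it does for U-CS and does not for U-PB. The lower bounds concern the two-cuts and active-cuts variants of U-PB, which start each cycle from a single cut, with at least four iterations allowed per cycle. For $\chi=0$ these variants need $\Omega(1/\bar\varepsilon)$ iterations on smooth strongly convex problems of bounded condition number, in dimensions two and four respectively. For the two-cuts variant in dimension five, the condition number can be arbitrarily close to one. More generally, let $\lambda$ be the stepsize and $d_0$ the initial distance to the solution. If $\chi\le1/2$ and both $\lambda\mu$ and $\bar\varepsilon/(\mu d_0^2)$ are below an absolute constant, the worst-case number of serious cycles of these variants is $\Theta(\rho^{-1}\log(1+\rho d_0^2/(\lambda\bar\varepsilon)))$, where $\rho=\min\{\chi,\lambda\mu\}$.

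## 1 Introduction

This paper studies two methods for the hybrid composite problem

$$\phi_*:=\min\{\phi(x):=f(x)+h(x):x\in\mathbb R^n\},\tag{1}$$

where $f$ and $h$ are closed convex functions and a subgradient oracle for $f$ satisfies $\|f'(x)-f'(y)\|\le 2M_f+L_f\|x-y\|$ on $\operatorname{dom}h$. The strong convexity parameter $\mu_\phi$ of $\phi$ is positive but unknown. The parameter $\mu_h$ of $h$ may be zero.

Guigues, Liang and Monteiro [9] call a parameter-free method *$\mu_\phi$-universal* if its complexity is governed by $(M_f,L_f,\mu_\phi)$. They obtain two such methods, U-CS and U-PB, from Nesterov's universal primal gradient method [14] and the generic proximal bundle (GPB) method [11]. Their key device is a quadratic term with weight $\chi\in[0,1)$ in the test that accepts a new prox-center. We call $\chi$ the *damping parameter*.

When $\mu_h=0$ and all stepsizes are at least $\underline\lambda$, Theorem 3.2 of [9] bounds the number of prox-center updates before a $\bar\varepsilon$-solution is found by

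$$\min\left\{\frac1\chi\Big(1+\frac1{\underline\lambda\mu_\phi}\Big)\log\Big(1+\frac{\mu_\phi d_0^2}{\bar\varepsilon}\Big),\ \frac{d_0^2}{\underline\lambda\bar\varepsilon}\right\}.\tag{2}$$

Here $d_0$ is the initial distance to the solution. At $\chi=0$ strong convexity disappears from (2), and Section 5 of [9] asks whether the methods remain $\mu_\phi$-universal in that case. The goal of this paper is to answer that question and to find the true dependence of (2) on $\chi$.

**Related literature.** We discuss upper bounds first and then worst-case constructions.

*Upper bounds.* GPB and Nesterov's method are shown to adapt to $\mu_h$ in [11]. A version of Nesterov's method is analyzed in [5] for strongly convex minimization over a convex set. Bundle methods with the classical descent test are analyzed in [6, 7, 12, 13]. They converge linearly on smooth strongly convex problems, even with two cuts [6]. Optimal parameter-free methods for unknown growth are given in [10, 13]. None of these results gives a rate in terms of $\mu_\phi$ for GPB or undamped U-PB.

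The quantity $1-\chi$ plays the role of the squared relative error in the hybrid proximal extragradient method [15]. The contraction factor in Theorem 2.1(a) below has the same additive form as the one obtained in [1] for that method.

*Worst-case constructions.* We use three known ideas: interpolating a function along a prescribed slow trajectory [4], refuting convergence by a cycle [8], and Whitney's function that varies along a fractal arc of critical points [16]. Our fractal curve is a truncated snowflake embedding in the spirit of [2]. We know of no earlier lower bound in terms of $\chi$.

**Our contribution.** The main results are lower bounds for two standard variants of U-PB, defined in Subsection 2.2. Both start each cycle from a single cut and are allowed at least four iterations per cycle.

1. With $\chi=0$, these variants and the corresponding variants of GPB need $\Omega(L_fd_0^2/\bar\varepsilon)$ iterations on smooth problems of bounded condition number and fixed dimension. Thus strong convexity does not improve the order of their worst-case rate. A single instance exhibits this for all small $\bar\varepsilon$, up to a factor $\log^2(1/\bar\varepsilon)$.
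2. The factor $\chi^{-1}(1+(\underline\lambda\mu_\phi)^{-1})$ in (2) can always be replaced by $\mathcal O(\chi^{-1}+(\underline\lambda\mu_\phi)^{-1})$. Our bound on the number of prox-center updates is tight for these variants when $\chi\le1/2$ and both $\underline\lambda\mu_\phi$ and the relative tolerance are small.
3. U-CS needs no damping, so Nesterov's method is $\mu_\phi$-universal. This follows from a short argument.

**Organization of the paper.** Section 2 recalls the methods and states the results. Section 3 gives a framework for building slow trajectories. Section 4 proves the theorems, and Section 5 contains concluding remarks. Appendix A collects technical results.

### 1.1 Basic definitions and notation

The norm is Euclidean, $e_i$ is the $i$-th unit vector, and $t_+=\max\{t,0\}$. A function $\psi$ is *$\mu$-convex* if $\psi-\mu\|\cdot\|^2/2$ is convex. It is *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathbb R^n$. It is *2-homogeneous* if $\psi(tu)=t^2\psi(u)$ for $t\ge0$. The *cut* of $f$ at $x$ is $\ell_f(\cdot;x)=f(x)+\langle f'(x),\cdot-x\rangle$. We write $a\asymp b$ if $a=\mathcal O(b)$ and $b=\mathcal O(a)$.

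## 2 Upper and lower bounds for U-CS and U-PB

This section states the main results, whose proofs appear in Section 4. The standing assumptions are:

- **(A1)** $f,h$ are proper, closed and convex, and $f'(x)\in\partial f(x)$ is available for every $x\in\operatorname{dom}h$;
- **(A2)** $\|f'(x)-f'(y)\|\le2M_f+L_f\|x-y\|$ for $x,y\in\operatorname{dom}h$;
- **(A3)** $\phi$ is $\mu$-convex for some $\mu>0$.

Let $x_*$ be the minimizer, $\hat x_0\in\operatorname{dom}h$ the initial point, and $d_0=\|\hat x_0-x_*\|$. We restate U-PB with the iterations numbered within each cycle.

---

**U-PB**$(\hat x_0,\chi,\lambda_0,\bar\varepsilon,\overline N)$

0. Set $c=\hat x_0$ and $\lambda=\lambda_0$.
1. Start a cycle: set $j=1$ and choose a closed convex $f_1$ with $\ell_f(\cdot;c)\le f_1\le f$.
2. Compute the minimizer $x_j$ and the minimum value $m_j$ of $f_j+h+\|\cdot-c\|^2/(2\lambda)$. If $\phi(x_j)-\phi_*\le\bar\varepsilon$, **stop**.
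3. Set $t_j=\min_{i\le j}\{\phi(x_i)+\chi\|x_i-c\|^2/(2\lambda)\}-m_j$.
   - *Serious update.* If $t_j\le(1-\chi)\bar\varepsilon/2$, set $c\leftarrow x_j$ and go to step 1.
   - *Reset update.* Otherwise, if $j=\overline N$, set $\lambda\leftarrow\lambda/2$ and go to step 1.
   - *Null update.* Otherwise, choose $\bar f_j\le f$ such that replacing $f_j$ by $\bar f_j$ in step 2 changes neither $x_j$ nor $m_j$. Choose a closed convex $f_{j+1}$ with $\max\{\bar f_j,\ell_f(\cdot;x_j)\}\le f_{j+1}\le f$, set $j\leftarrow j+1$, and go to step 2.

---

A cycle is *serious* if it ends with a serious update. Within a cycle, $m_j$ is nondecreasing. U-CS is the case $\overline N=1$, $f_1=\ell_f(\cdot;c)$. With $\chi=0$ it is Nesterov's method.

All our bounds are expressed through

$$G_\lambda(\rho):=\frac1\rho\log\Big(1+\frac{\rho d_0^2}{\lambda\bar\varepsilon}\Big)\quad(\rho>0),\qquad G_\lambda(0):=\frac{d_0^2}{\lambda\bar\varepsilon}.$$

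This function is nonincreasing in $\rho$, and $G_\lambda(\rho/t)\le tG_\lambda(\rho)$ for $t\ge1$.

### 2.1 Upper bounds

**Theorem 2.1.** *Let $\chi\in[0,1)$, and suppose that all stepsizes are at least $\underline\lambda>0$. Then U-PB performs at most $2G_{\underline\lambda}(\rho)$ serious cycles, where $\rho$ may be chosen as follows:*

*a) in all cases, $\rho^{-1}=\chi^{-1}+2/(\underline\lambda\mu)$, with $\rho=0$ if $\chi=0$;*

*b) if $\overline N=1$, then $\rho^{-1}=1+2/(\underline\lambda\mu)$;*

*c) if $\lambda_0L_f\le1/2$, then $\rho^{-1}=4+1/(\underline\lambda\mu)+16(1+4\lambda_0\mu)M_f^2/(\mu\bar\varepsilon)$;*

*d) if $f$ is $L_f$-smooth and every model satisfies $f_j\ge\ell_f(\cdot;c)$, then*
$$\rho^{-1}=2+2/(\underline\lambda\mu)+4(L_f/\mu)^2\big(1+2\sqrt{\lambda_0L_f}\big)^2.$$

Lemmas 2.1 and 4.4 of [9] show that one can take

$$\frac1{\underline\lambda}=\frac1{\lambda_0}+\frac{8M_f^2+2\bar\varepsilon L_f}{(1-\chi)^2\bar\varepsilon}\ \text{ for U-CS},\qquad \frac1{\underline\lambda}=\frac1{\lambda_0}+\frac{4B(M_f^2+\bar\varepsilon L_f)}{(1-\chi)^2\overline N\bar\varepsilon}\ \text{ for U-PB}.$$

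The second formula assumes that $M_f>0$ and that $\operatorname{dom}h$ has diameter $D<\infty$. In it, $B=8+12\log(1+L_f^2D^2\overline N/(16M_f^2))$.

There are at most $\log_2(\lambda_0/\underline\lambda)$ resets, and $\rho\le\underline\lambda\mu$ in (a) and (b). This gives the following iteration bounds.

**Corollary 2.2.** *Let $\chi\le1/2$ and $\mathcal L=\log(1+\mu d_0^2/\bar\varepsilon)$. Apart from at most $\overline N(1+\log_2(\lambda_0/\underline\lambda))$ iterations, U-CS performs*

$$\mathcal O\Big(\Big[1+\frac1{\lambda_0\mu}+\frac{M_f^2}{\mu\bar\varepsilon}+\frac{L_f}\mu\Big]\mathcal L\Big)$$

*iterations, even if $\chi=0$. If $\chi>0$, $M_f>0$ and $D<\infty$, the corresponding bound for U-PB is*

$$\mathcal O\Big(\Big[\frac{\overline N}\chi+\frac{\overline N}{\lambda_0\mu}+B\Big(\frac{M_f^2}{\mu\bar\varepsilon}+\frac{L_f}\mu\Big)\Big]\mathcal L\Big).$$

In the $\mu_\phi$-bounds of [9], the factor $1/\chi$ multiplies the whole bracket.

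### 2.2 Lower bounds

We consider two variants of U-PB. Both use $f_1=\ell_f(\cdot;c)$ and $f_{j+1}=\max\{\bar f_j,\ell_f(\cdot;x_j)\}$.

- **(2C) Two cuts.** The function $\bar f_j$ is the aggregate cut: the convex combination of the active pieces of $f_j$ given by the optimality condition for $x_j$. This is scheme (E1) of [9].
- **(AC) Active cuts.** The function $\bar f_j$ is the maximum of the pieces of $f_j$ that are active at $x_j$. This is scheme (E2) of [9] with the smallest bundle it allows.

In the next three theorems, $\overline N\ge4$ is arbitrary and $f$ is minimized at the origin. The function $h$ can be either zero or the indicator of the ball of radius $5d_0$ about the origin. The second choice meets the bounded-domain assumption of [9].

**Theorem 2.3.** *There is an absolute constant $a>0$ with the following property. Take (2C) with $n=2$ or (AC) with $n=4$. Let*

$$\chi\in[0,1/2],\qquad\lambda_0,d_0>0,\qquad0<\mu\le a/\lambda_0,\qquad0<\bar\varepsilon\le a\mu d_0^2.$$

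*Then there are a $\mu$-convex, $(a\lambda_0)^{-1}$-smooth $f$ and a point $\hat x_0$ of norm $d_0$ for which U-PB never resets and performs at least*

$$a\,G_{\lambda_0}(\min\{\chi,\lambda_0\mu\})$$

*serious cycles.*

Three remarks are in order.

First, Theorem 2.1(a) bounds the same count by $6G_{\lambda_0}(\min\{\chi,\lambda_0\mu\})$. The two results therefore match, including the logarithm.

Second, take $\chi=0$ and $\mu=a/\lambda_0$. The condition number is then at most $a^{-2}$, yet U-PB needs at least $a^2L_fd_0^2/\bar\varepsilon$ iterations. Hence undamped U-PB is not $\mu_\phi$-universal. For comparison, take the same instance on the ball with $\chi=1/2$ and fixed $\overline N$. Corollary 2.2 with $M_f^2=\bar\varepsilon L_f$ then gives $\mathcal O(\log^2(L_fd_0^2/\bar\varepsilon))$ iterations.

Third, Theorem 2.1(c) and (d) identify what this failure requires on smooth problems. The stepsize must exceed $1/(2L_f)$, and the cut at the prox-center must leave the model.

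The next theorem removes the dependence of the instance on $\bar\varepsilon$.

**Theorem 2.4.** *Take (2C) with $n=2$ or (AC) with $n=4$, and let $\chi=0$ and $\lambda_0,d_0>0$. There are a smooth strongly convex $f$ and a point $\hat x_0$ of norm $d_0$, both independent of $\bar\varepsilon$, for which U-PB performs $\Omega\big(1/(\bar\varepsilon\log^2(1/\bar\varepsilon))\big)$ serious cycles as $\bar\varepsilon\downarrow0$. Its prox-centers stay away from $x_*$ by a positive distance independent of $\bar\varepsilon$.*

The last theorem shows that no condition-number bound greater than one repairs (2C).

**Theorem 2.5.** *Take (2C) with $n=5$. For every $\kappa>1$ there is $a_\kappa>0$ with the following property. Let $\lambda_0,d_0>0$, $\chi\in[0,a_\kappa]$ and $0<\bar\varepsilon\le a_\kappa d_0^2/\lambda_0$. Then there are a $\mu$-convex, $\kappa\mu$-smooth $f$ with $\mu\ge1/\lambda_0$, and a point $\hat x_0$ of norm $d_0$, for which U-PB never resets and performs at least $a_\kappa G_{\lambda_0}(\chi)$ serious cycles.*

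For $\chi=0$, all three theorems also hold for the corresponding variants of GPB (Remark 3.2).

## 3 A framework for constructing slow trajectories

This section gives sufficient conditions for U-PB to follow a prescribed sequence of prox-centers. We take $\lambda_0=1$ and $h=0$; Remark 3.2 removes these restrictions.

### 3.1 Closed cycles

The starting point is a cycle that visits the minimizer and then returns to its own prox-center. Run (2C) on $f=\|\cdot\|^2$ with $\chi=0$, ignoring the stopping rule. The iterates from center $c$ are $-c$, $0$, $c$, and the third is accepted as serious. We will perturb such a cycle so that it narrowly misses the minimizer and moves the center almost tangentially.

A closed cycle is described by points $z_0,\dots,z_J$, slopes $v_0,\dots,v_J$, and cuts

$$\ell_i(u)=\langle v_i,u\rangle-\beta_i,\qquad\beta_i=\langle v_i,z_i\rangle/2.$$

For (2C), take $J=1$, $z_0=e_1$, $z_1=-e_1$, $v_i=2z_i$ and $\bar s=4$. Then $\beta_0=\beta_1=1$.

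For (AC), take $J=2$, $\bar s=112/71$, and the following data.

| $i$ | $z_i$ | $v_i$ | $\beta_i$ |
|---|---|---|---|
| 0 | $(1,0,2,0)$ | $(1,0,11,3)$ | $23/2$ |
| 1 | $(0,0,-9,-3)$ | $(0,0,2,-10)$ | $6$ |
| 2 | $(1/2,0,-9/2,7/2)$ | $(112/71,0,2,410/71)$ | $6$ |

In both cases,

$$z_1=z_0-v_0,\qquad v_J=v_{J-1}+\bar s(z_0-v_{J-1}),\qquad\beta_J=\beta_{J-1}\ge\|z_0\|^2.\tag{3}$$

For (AC) we also have

$$z_2=z_0-\tfrac12(v_0+v_1),\quad\ell_0(z_2)=\ell_1(z_2)=-50,\quad\ell_0(0)<\ell_1(0),\quad\max\{\ell_1,\ell_2\}(z_0)=-\tfrac{30}{71}.\tag{4}$$

### 3.2 Perturbed cycles

Let $f$ be convex and differentiable with $\min f=f(0)=0$. Let $\sigma_k\in(0,1/2]$, $r_0=1$ and $r_{k+1}=e^{-\sigma_k}r_k$. Let $T_k$ be $r_k$ times an orthogonal matrix, and put

$$c_k=T_kz_0,\qquad b_k=T_kz_J,\qquad g_k=c_k-c_{k+1},\qquad\ell_i^k(u)=\langle T_kv_i,u\rangle-r_k^2\beta_i.$$

Let $\omega>0$ be a small absolute constant, fixed by the next proof, and let $\gamma>0$. Assume that for every $k\ge0$ there are $y_k\in\mathbb R^n$ and $s_k\in[\bar s-\omega,\bar s+\omega]$ such that:

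- **(F1)** $\ell_f(\cdot;T_kz_i)=\ell_i^k$ for $i<J$;
- **(F2)** $\nabla f(b_k)=T_kv_{J-1}+s_k(c_k-y_k-T_kv_{J-1})$ and $\ell_f(y_k;b_k)=\ell^k_{J-1}(y_k)$;
- **(F3)** $\nabla f(y_k)=g_k$, $\ \|y_k\|\le\|g_k\|\le\omega r_k$, and $6\|g_k\|^2\le\sigma_kr_k^2$;
- **(F4)** $f(u)\ge\gamma\sigma_kr_k^2$ whenever $\|u\|\ge\|y_k\|$.

**Proposition 3.1.** *Assume (F1)–(F4). Let $\hat x_0=c_0$, $\overline N\ge4$, $\bar\varepsilon\le1/4$ and $\chi\le\inf_k\sigma_k/8$. Then:*

*a) until it stops, U-PB performs only serious cycles, and cycle $k\ge0$ generates $T_kz_1,\dots,T_kz_J,y_k,c_{k+1}$;*

*b) U-PB does not stop during cycle $k$ if $\bar\varepsilon<\gamma\sigma_kr_k^2$;*

*c) if $\sigma_k\equiv\sigma\in[A\tau,9A\tau]$, where $A=\max\{8,2/\gamma\}$ and $\tau=\max\{\chi,\bar\varepsilon\}$, then U-PB performs at least $(36A\chi)^{-1}\log(1+\chi/\bar\varepsilon)$ serious cycles. For $\chi=0$ this expression means $(36A\bar\varepsilon)^{-1}$.*

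*Proof.* a) Suppose that cycle $k$ starts at $c_k$ and that $\bar\varepsilon\le\|c_k\|^2/4$, as holds for $k=0$. Replace $f$ by $f(T_k\cdot)/r_k^2$ and $\bar\varepsilon$ by $\bar\varepsilon/r_k^2$, so that $T_k=I$. Drop the index $k$ and write $c_+=c-g$. Since $1-e^{-2\sigma}\ge\sigma$ and $\|c\|\ge1$, condition (F3) gives

$$2\langle g,c\rangle-\|g\|^2=\|c\|^2-\|c_+\|^2\ge\sigma\|c\|^2\ge3\|g\|^2+4\chi\|c\|^2.\tag{5}$$

We first compute the iterates assuming that all updates are null. By (F1), (3) and (4), the first $J$ iterates are $z_1,\dots,z_J$. The next model is $f_{J+1}=\max\{\ell_0,\dots,\ell_{J-1},\tilde\ell\}$, where $\tilde\ell=\ell_f(\cdot;b)$.

By (F2), the cuts $\ell_{J-1}$ and $\tilde\ell$ agree at $y$, and

$$c-y=(1-1/s)v_{J-1}+(1/s)\nabla\tilde\ell,\qquad s>1.$$

For (AC), relation (4) also gives $\ell_0(y)<\ell_1(y)$ when $\omega$ is small. Hence $x_{J+1}=y$. By (3), for small $\omega$,

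$$m_{J+1}=\ell_{J-1}(y)+\tfrac12\|c-y\|^2\le-\tfrac14\|c\|^2.$$

Since $f\ge0$, every $j\le J+1$ has $t_j\ge-m_j\ge\|c\|^2/4>\bar\varepsilon/2$. These iterations are therefore indeed null.

The point $c_+$ minimizes $\ell_f(\cdot;y)+\|\cdot-c\|^2/2$. Thus $x_{J+2}=c_+$, provided that

$$\bar f_{J+1}(c_+)\le\ell_f(c_+;y).\tag{6}$$

The right side of (6) is at least $\langle g,c-y\rangle-\|g\|^2$. For (AC), this quantity is $\mathcal O(\omega)$, while the left side is $\max\{\ell_1,\tilde\ell\}(c_+)=-30/71+\mathcal O(\omega)$. So (6) holds for small $\omega$.

For (2C), the aggregate cut is $\bar f_2(u)=\ell_0(y)+\langle c-y,u-y\rangle$. Hence $\bar f_2(c_+)=\|y\|^2-\langle g,c-y\rangle$, and by (5),

$$\ell_f(c_+;y)-\bar f_2(c_+)\ge2\langle g,c\rangle-\|g\|^2-2\langle g,y\rangle-\|y\|^2\ge0.$$

This proves (6) in both cases. Using (5) again,

$$m_{J+2}=f(y)+\tfrac12(\|c\|^2-\|c_+\|^2)-\langle g,y\rangle\ge f(y)+2\chi\|c\|^2\ge f(y)+\tfrac\chi2\|y-c\|^2.$$

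Therefore $t_{J+2}\le0$ and the update is serious. If the method has not stopped, then

$$\bar\varepsilon<f(y)\le\langle g,y\rangle\le\omega^2\le\|c_+\|^2/4,$$

so the induction continues.

b) Every iterate of cycle $k$ has norm at least $\|y_k\|$, so (F4) applies.

c) By (b), cycle $k$ is completed whenever $e^{2k\sigma}<\gamma\sigma/\bar\varepsilon$. The number of such $k\ge0$ is at least

$$\frac1{2\sigma}\log\frac{\gamma\sigma}{\bar\varepsilon}\ge\frac1{18A\tau}\log\frac{2\tau}{\bar\varepsilon}\ge\frac1{18A\tau}\log\Big(1+\frac\tau{\bar\varepsilon}\Big).$$

This proves the claim if $\tau=\chi$. If $\tau=\bar\varepsilon$, use $\log2\ge1/2$ and $\chi^{-1}\log(1+\chi/\bar\varepsilon)\le1/\bar\varepsilon$. ∎

**Remark 3.2.** Proposition 3.1 extends in three ways.

First, put $R=d_0/\|z_0\|$ and run U-PB on $(R^2/\lambda_0)f(\cdot/R)$ from $Rc_0$, with stepsize $\lambda_0$ and tolerance $\bar\varepsilon$. Its iterates are $R$ times those of the normalized run with tolerance $\|z_0\|^2\lambda_0\bar\varepsilon/d_0^2$. Since $\|z_0\|^2\le5$, the count in (c) becomes at least $G_{\lambda_0}(\chi)/(180A)$.

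Second, all iterates have norm at most $\sqrt{18}\,d_0<5d_0$. Taking $h$ to be the indicator of the ball of radius $5d_0$ therefore changes nothing.

Third, GPB [11] has $\chi=0$ and no resets, and it takes the minimum in $t_j$ over all past iterates. The inequalities $t_j\ge-m_j$ and $t_{J+2}\le0$ remain valid for it, so GPB follows the same trajectory.

## 4 Proofs of Theorems 2.1 and 2.3–2.5

### 4.1 Proof of Theorem 2.1

Consider a serious cycle with center $c$, stepsize $\lambda$, last iterate $x$ and last value $m$. Put

$$d=\|c-x_*\|,\qquad P=d^2-\|x-x_*\|^2.$$

The objective of the last subproblem is $\lambda^{-1}$-convex, and its model lies below $\phi$. Comparing its values at $x_*$ and $x$ gives

$$P\ge2\lambda(m-\phi_*).\tag{7}$$

By the serious test, some iterate $y$ of the cycle satisfies $m\ge\phi(y)+\chi\|y-c\|^2/(2\lambda)-\bar\varepsilon/2$. The method did not stop at $y$, so $\phi(y)-\phi_*>\bar\varepsilon$. Hence $m\ge\phi_*$ and

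$$P\ge\lambda(\phi(y)-\phi_*)+\chi\|y-c\|^2\ge\max\Big\{\lambda\bar\varepsilon,\ \frac{\lambda\mu}2\|y-x_*\|^2+\chi\|y-c\|^2\Big\}.\tag{8}$$

It suffices to prove $P\ge\rho d^2$. Indeed, $V=\rho d^2+\underline\lambda\bar\varepsilon$ then satisfies $P\ge V/2$, so each serious cycle multiplies $V$ by at most $1-\rho/2$. Since $V\ge\underline\lambda\bar\varepsilon$ throughout, there are at most $2G_{\underline\lambda}(\rho)$ such cycles. For $\rho=0$, sum the inequality $P\ge\underline\lambda\bar\varepsilon$ instead.

We will use

$$\alpha\|u-x_*\|^2+\beta\|u-c\|^2\ge\frac{d^2}{\alpha^{-1}+\beta^{-1}}\qquad(\alpha,\beta>0).\tag{9}$$

a) Apply (9) to (8).

b) Here $y=x$, so (8) gives $P\ge\lambda\mu(d^2-P)/2$.

c) For $u\in\operatorname{dom}h$ and $r=\|u-c\|$, assumption (A2) gives

$$f(u)-\ell_f(u;c)\le2M_fr+\frac{L_fr^2}2\le8\lambda M_f^2+\frac{3r^2}{8\lambda}.$$

Since $m\ge m_1$ and $f_1\ge\ell_f(\cdot;c)$, it follows from (9) that

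$$m-\phi_*\ge\min_u\Big\{\frac\mu2\|u-x_*\|^2+\frac{\|u-c\|^2}{8\lambda}\Big\}-8\lambda M_f^2\ge\frac{d^2}{2/\mu+8\lambda}-8\lambda M_f^2.$$

Combining this with (7) and $P\ge\lambda\bar\varepsilon$ yields

$$d^2\le\Big(4+\frac1{\lambda\mu}\Big)\Big(1+\frac{16\lambda M_f^2}{\bar\varepsilon}\Big)P\le\frac P\rho.$$

d) Let $f_j$ be the last model. Choose $v\in\partial f_j(x)$ with $(c-x)/\lambda-v\in\partial h(x)$, and put $\ell=f_j(x)+\langle v,\cdot-x\rangle\le f$. Replacing $f_j$ by $\ell$ preserves $x$ and $m$. The argument for (7), together with $m\ge\phi_*$, gives $P\ge2\lambda(f-\ell)(x_*)$. As $f-\ell$ is nonnegative and $L_f$-smooth,

$$\|\nabla f(x_*)-v\|^2\le2L_f(f-\ell)(x_*)\le L_fP/\lambda.$$

Let $r=\|x-c\|$. We have $-\nabla f(x_*)\in\partial h(x_*)$ and $2\langle c-x,x-x_*\rangle=P-r^2$. Monotonicity of $\partial h$ therefore gives

$$r^2\le P+2d\sqrt{\lambda L_fP}\le\big(1+2\sqrt{\lambda L_f}\big)d\sqrt P.$$

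Since $f_j\ge\ell_f(\cdot;c)$, we also have $\phi(x)\le m+L_fr^2/2$. With (7), this gives $\mu(d^2-P)\le P/\lambda+L_fr^2$. Thus $p=P/d^2$ satisfies

$$1\le\Big(1+\frac1{\lambda\mu}\Big)p+\frac{L_f}\mu\big(1+2\sqrt{\lambda L_f}\big)\sqrt p.$$

One of the two terms is at least $1/2$, and either case gives $p\ge\rho$. ∎

### 4.2 Proofs of Theorems 2.3 and 2.4

The centers will sweep back and forth across a narrow sector of angle $2w$. We prescribe this path, build a function that has closed cycles throughout the sector, and add disjoint bumps that steer the method along the path.

Until $w$ is fixed at the end of Step 3, implied constants are independent of $w$ and of the path. Each assertion holds for all sufficiently small $w$. Let $R_\theta$ rotate the first two coordinates by $\theta$, and let $u^{(2)}$ denote the second coordinate of $u$.

**Step 1: the path.** A *sweep of order $q$* is the list of $2q+1$ angles

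$$\frac wq\,(0,2,4,\dots,2q,\ 2q-1,2q-3,\dots,1).$$

Concatenate sweeps of integer orders $q_1,q_2,\dots$, with $q_1\ge1/w$ and $q_{i+1}\in\{q_i,3q_i\}$, to obtain $\theta_0,\theta_1,\dots$. If $\theta_k$ belongs to a sweep of order $q$, put

$$\eta_k=w/q,\qquad\sigma_k=w/q^2,\qquad T_k=r_kR_{\theta_k}.$$

Then

$$0\le\theta_k\le2w,\qquad\eta_k\le|\theta_{k+1}-\theta_k|\le2\eta_k,\qquad\sigma_k=\eta_k^2/w\le w\eta_k.$$

Consequently $|g_k^{(2)}|\asymp r_k\eta_k$, while every other coordinate of $g_k$ is $\mathcal O(wr_k\eta_k)$.

We claim that

$$\|b_k-b_l\|\ge r_k\eta_k/20\qquad(k<l).\tag{10}$$

Let $q$ be the order of the sweep containing $k$. If $l-k\ge q$, then each of $\sigma_k,\dots,\sigma_{k+q-1}$ is at least $w/(9q^2)$, so $r_l\le r_ke^{-\eta_k/9}$.

If $l-k<q$, then $|\theta_k-\theta_l|\ge\eta_k/3$. This is clear within one sweep. If $l$ belongs to the next sweep, then $\theta_k$ is an odd multiple of $\eta_k/3$ and $\theta_l$ is an even multiple.

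The first coordinate of $z_J$ has modulus at least $1/2$. Hence

$$2\|b_k-b_l\|\ge\max\{r_k-r_l,\ r_k|\sin(\theta_k-\theta_l)|\}\ge r_k\eta_k/10,$$

which is (10).

**Step 2: the base function.** We need an absolute constant $\nu>0$ and smooth, $\nu$-convex, 2-homogeneous functions $Q_0,\dots,Q_J$, invariant under every $R_\theta$, such that

$$\nabla Q_i(z_i)=v_i,\qquad Q_i(z_i)=\beta_i>\nu\|z_i\|^2,\qquad\beta_i>2Q_j(z_i)\ \text{ if }Q_j\ne Q_i.\tag{11}$$

For (2C), take $Q_0=Q_1=\|\cdot\|^2$ and $\nu=1/2$.

For (AC), write $u=(u',u'')\in\mathbb R^2\times\mathbb R^2$ and take

$$Q_i(u)=\frac{\alpha_i}2\|u'\|^2+\frac\nu2\|u''\|^2+\frac{\langle v_i''-\nu z_i'',u''\rangle_+^2}{2\langle v_i''-\nu z_i'',z_i''\rangle},\qquad(\alpha_0,\alpha_1,\alpha_2)=\Big(1,1,\frac{224}{71}\Big).$$

Direct differentiation gives $\nabla Q_i(z_i)=v_i$, and homogeneity then gives $Q_i(z_i)=\beta_i$. At $\nu=0$ the denominators are positive and

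$$Q_1(z_0)=\tfrac76,\quad Q_2(z_0)<\tfrac52,\quad Q_0(z_1)=Q_2(z_1)=0,\quad Q_0(z_2)=Q_1(z_2)=\tfrac18.$$

Since every $\beta_i\ge6$, relation (11) holds for a small $\nu>0$, which we fix.

Now add a function with large curvature in the direction of the sweeps:

$$Q_\perp(u)=\frac\nu2\|u\|^2+\frac{(u^{(2)})^2}{2w}.$$

Let $F$ be the smooth maximum, given by Lemma A.1, of the distinct functions among $Q_0,\dots,Q_J,Q_\perp$.

We have $Q_\perp(T_kz_i)=r_k^2(\nu\|z_i\|^2/2+\mathcal O(w))$. By (11) and rotation invariance, $F=Q_i$ near $T_kz_i$. The cut of $F$ at that point is therefore $\ell_i^k$.

Define $y_k$ by $\nabla Q_\perp(y_k)=g_k$. The estimates for $g_k$ give

$$|y_k^{(2)}|\asymp\|y_k\|\asymp wr_k\eta_k.\tag{12}$$

Hence $Q_\perp(y_k)\asymp\|y_k\|^2/w$, whereas $Q_i(y_k)=\mathcal O(\|y_k\|^2)$. So $F=Q_\perp$ near $y_k$, and $\nabla F(y_k)=g_k$.

**Step 3: the bumps.** Set

$$s_k=\frac{F(b_k)-\ell_{J-1}^k(b_k)}{\langle c_k-y_k-T_kv_{J-1},\,b_k-y_k\rangle},\qquad p_k=T_kv_{J-1}+s_k(c_k-y_k-T_kv_{J-1})-T_kv_J.$$

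If $y_k$ were zero, the denominator would be $r_k^2$ for (2C) and $71r_k^2/2$ for (AC). By (3), we would then have $s_k=\bar s$ and $p_k=0$. Consequently,

$$|s_k-\bar s|=\mathcal O(\|y_k\|/r_k),\qquad\|p_k\|=\mathcal O(\|y_k\|)=\mathcal O(wr_k\eta_k).$$

Fix a $C^\infty$ function $\zeta$ supported in the unit ball and equal to one near the origin. With $\varrho_k=r_k\eta_k/50$, define

$$f(u)=F(u)+\sum_{k\ge0}\langle p_k,u-b_k\rangle\,\zeta\Big(\frac{u-b_k}{\varrho_k}\Big).$$

The radii $\varrho_k$ are nonincreasing, so the supports are disjoint by (10). Each summand has Hessian of norm $\mathcal O(\|p_k\|/\varrho_k)=\mathcal O(w)$ and vanishes near the origin. Every partial sum is thus $\nu/2$-convex and $L$-smooth, with minimum value zero at the origin. Here $L$ depends only on $w$. These properties pass to the pointwise limit $f$.

All the supports lie in a closed cone of angle $\mathcal O(w)$ about $z_J$. This cone contains no $T_kz_i$ with $i<J$. By (12) and $z_J^{(2)}=0$, it contains no $y_k$ either. So $f=F$ near these points, which gives (F1) and $\nabla f(y_k)=g_k$.

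At $b_k$ we have $f(b_k)=F(b_k)$ and $\nabla f(b_k)=T_kv_J+p_k$. The definitions of $s_k$ and $p_k$ then give (F2). The inequalities in (F3) follow from (12), $\eta_k\le w^2$ and $\|g_k\|^2\asymp w\sigma_kr_k^2$.

We now fix $w$ as a small absolute constant. Since $f\ge\nu\|\cdot\|^2/4$ and $\|y_k\|^2\asymp w^3\sigma_kr_k^2$, condition (F4) holds with an absolute $\gamma>0$.

**Proof of Theorem 2.3.** Suppose first that $\chi\le\lambda_0\mu$. Then $\chi\le a$, and the normalized tolerance of Remark 3.2 is at most $5a^2$. So the number $\tau$ in Proposition 3.1(c) is small when $a$ is small.

Give all sweeps the same order $q$, the largest integer with $w/q^2\ge A\tau$. Then $\sigma=w/q^2\le4A\tau$, and $q\ge1/w$ for small $a$. Proposition 3.1 and Remark 3.2 give at least $G_{\lambda_0}(\chi)/(180A)$ serious cycles and no reset. The scaled function is $\nu/(2\lambda_0)$-convex and $L/\lambda_0$-smooth. The claim follows for small $a$.

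Suppose next that $\chi>\lambda_0\mu$, and take $f=\mu\|\cdot\|^2/2$. Every cycle has

$$x_1=(1-\lambda_0\mu)c,\qquad t_1=(\lambda_0\mu-1+\chi)\|x_1-c\|^2/(2\lambda_0)\le0.$$

Since $1-\lambda_0\mu\ge e^{-2\lambda_0\mu}$, the first $k$ cycles are completed whenever

$$k<\frac1{4\lambda_0\mu}\log\frac{\mu d_0^2}{2\bar\varepsilon}.$$

For small $a$, this gives at least $aG_{\lambda_0}(\lambda_0\mu)$ serious cycles. ∎

**Proof of Theorem 2.4.** By Remark 3.2 it suffices to treat the normalized run. For each $i$ with $3^i\ge1/w$, in increasing order, use $\lceil3^i/i^2\rceil$ sweeps of order $3^i$. Then

$$\sum_k\sigma_k=\sum_i\lceil3^i/i^2\rceil(2\cdot3^i+1)\,w\,9^{-i}<\infty,$$

so $r_k\ge r_\infty$ for some $r_\infty>0$. This proves the assertion about the prox-centers.

Given a small $\bar\varepsilon$, let $i$ be the largest integer with $\gamma wr_\infty^29^{-i}>\bar\varepsilon$. By Proposition 3.1(b), all sweeps of order at most $3^i$ are completed. They contain at least $9^i/i^2=\Omega\big(1/(\bar\varepsilon\log^2(1/\bar\varepsilon))\big)$ cycles. ∎

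### 4.3 Proof of Theorem 2.5

The function $Q_\perp$ has large curvature, so it cannot be used here. Instead we perturb $\|\cdot\|^2$ along a fractal path.

Let $\delta>0$ be small, and let $K\ge1/\delta$ be a power of three. Implied constants are independent of $\delta$ and $K$. Let $\xi$ be the curve of Lemma A.2, with period $\Lambda$, and set

$$\eta=\frac\delta K,\qquad\sigma=\frac{2\eta^2}\delta=\frac{2\eta}K,\qquad r_k=e^{-k\sigma},\qquad c_k=r_k\xi(k\eta),\qquad y_k=\frac{g_k}2,\qquad s=4+\delta.$$

Note that $\eta\le\delta^2$ and $\sigma\le2\delta\eta$. Choose $T_k$ with $T_ke_1=c_k$, so that $b_k=-c_k$.

We seek $f(u)=\|u\|^2+\psi(-u)$. The value and gradient of $\psi$ are to vanish on

$$Z=\{0\}\cup\{-c_k,-y_k:k\ge0\}.$$

At $c_k$ they are to equal

$$\psi_k=s\|c_k+y_k\|^2-4\|c_k\|^2,\qquad p_k=\delta c_k+sy_k.$$

Substitution shows that these data give (F1), (F2) with $s_k=s$, and $\nabla f(y_k)=g_k$. We now verify the hypothesis of Lemma A.3 with $M=\mathcal O(\delta)$.

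Since $\|\xi''\|=\mathcal O(K)$,

$$g_k=-r_k\eta\,\xi'(k\eta)+\mathcal O(\delta\eta r_k),\qquad\|g_k\|^2=r_k^2\eta^2(1+\mathcal O(\delta)).\tag{13}$$

Also, $\psi_k=\delta r_k^2+\frac s2(r_k^2-r_{k+1}^2)+\frac{3s}4\|g_k\|^2$. Hence

$$\psi_k=r_k^2\big(\alpha+\mathcal O(\delta\eta^2)\big),\qquad\alpha:=\delta+\tfrac s2(1-e^{-2\sigma})+\tfrac{3s}4\eta^2=\delta(1+\mathcal O(\delta)).\tag{14}$$

Fix $k<l$, put $j=l-k$, and rescale so that $r_k=1$. With $\Delta=\|c_l-c_k\|$, we claim that

$$\|p_l-p_k\|=\mathcal O(\delta\Delta),\qquad|\psi_l-\psi_k-\langle p_k,c_l-c_k\rangle|=\mathcal O(\delta\Delta^2).\tag{15}$$

Together these two estimates also give the second one with $k$ and $l$ exchanged. We use the identities

$$\Delta^2=(1-r_l)^2+r_l\|\xi(l\eta)-\xi(k\eta)\|^2,\qquad2\langle c_k,c_l-c_k\rangle=r_l^2-1-\Delta^2.\tag{16}$$

*Case 1: $j\le1/\delta$.* Here $j\eta\le1/K$, so Lemma A.2 and (16) give $\Delta\asymp j\eta$. By (13), $g_i-g_k=\mathcal O(\delta j\eta)$ for $k\le i\le l$. This proves the first estimate in (15). It also gives $c_l-c_k=-jg_k+\mathcal O(\delta j^2\eta)$.

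Since $\delta\sigma=2\eta^2$ and $r_l^2-1=-2j\sigma(1+\mathcal O(\delta))$, relations (13), (14) and (16) yield

$$\begin{aligned}\psi_l-\psi_k&=-4j\eta^2+\mathcal O(\delta\Delta^2),\\ \delta\langle c_k,c_l-c_k\rangle&=-2j\eta^2+\mathcal O(\delta\Delta^2),\\ s\langle y_k,c_l-c_k\rangle&=-2j\eta^2+\mathcal O(\delta\Delta^2).\end{aligned}$$

The leading terms cancel, which proves the second estimate.

*Case 2: $j>1/\delta$.* We first show that

$$\eta=\mathcal O(\delta\Delta),\qquad1-r_l=\mathcal O(\Delta^2).\tag{17}$$

If $j\eta\le\Lambda/2$, then $j\sigma\le\Lambda/K=\mathcal O(1)$, so $r_l\asymp1$. Lemma A.2 and (16) give $\Delta^2=\Omega(j\eta/K)=\Omega(j\sigma)$. Both parts of (17) follow, since $j\sigma\ge\max\{2\eta^2/\delta^2,\ 1-r_l\}$.

If $j\eta>\Lambda/2$, then $j\sigma=\Omega(1)$. So $\Delta\ge1-r_l=\Omega(1)$, and (17) holds again.

By (13), (14), (16) and (17), we now have $\|p_l-p_k\|\le\delta\Delta+\mathcal O(\eta)=\mathcal O(\delta\Delta)$. Moreover, each of $\psi_l-\psi_k$ and $\langle p_k,c_l-c_k\rangle$ is $\mathcal O(\delta\Delta^2)$. This completes the proof of (15).

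It remains to compare $c_k$ with the points of $Z$. Any two centers make an angle of at most $0.3$. By (13), the angle between $y_l$ and $c_l$ is $\pi/2+\mathcal O(\delta)$. Thus every point of $Z$ is at distance at least $r_k/2$ from $c_k$. As $\psi_k=\mathcal O(\delta r_k^2)$ and $p_k=\mathcal O(\delta r_k)$, the hypothesis of Lemma A.3 holds for these pairs too.

Lemma A.3 now provides an $\mathcal O(\delta)$-smooth $\psi$. For an absolute constant $C$, the function $f$ is therefore $(2-C\delta)$-convex and $(2+C\delta)$-smooth, with minimum value zero at the origin. For small $\delta$, relation (13) and $\eta^2=\delta\sigma/2$ give (F3), and they give (F4) with $\gamma=\delta/32$.

Fix $\delta$ small enough that also $2-C\delta\ge1$ and $(2+C\delta)/(2-C\delta)\le\kappa$. The available values $\sigma=2\delta/K^2$ form a geometric sequence with ratio $1/9$. If $a_\kappa$ is small, one of them lies in $[A\tau,9A\tau]$. Proposition 3.1(c) and Remark 3.2 finish the proof. ∎

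## 5 Concluding remarks

Damping plays different roles in the two methods of [9]. In U-CS, the point that passes the acceptance test becomes the next center, so strong convexity acts on the centers directly. In U-PB, one iterate can justify accepting another that lies far away. The damping term controls this discrepancy. Theorems 2.1(a) and 2.3 show that, in the range they cover, $\chi$ of order $\lambda\mu$ gives the best order of linear convergence, and any smaller order gives a slower rate.

Two questions remain open. First, the lower bounds do not cover variants that carry cuts across serious updates. Second, our hard cycles have at most four iterations. They determine the worst-case number of serious cycles, but they do not show that the factor $\overline N$ in the term $\overline N/\chi$ of Corollary 2.2 is necessary.

## A Technical results

The first lemma is used in Subsection 4.2, and the other two in Subsection 4.3.

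**Lemma A.1.** *Let $Q_1,\dots,Q_p$ be smooth, $\nu$-convex and 2-homogeneous, with $\nu>0$. There is a smooth, $3\nu/4$-convex, 2-homogeneous function $F$ such that $F=Q_i$ on the open set where $Q_i>2Q_j$ for all $j\ne i$.*

*Proof.* Let $X_1,\dots,X_p$ be independent random variables with mean one and a common $C^\infty$ density $\varphi$ supported in $[3/4,5/4]$. Put $F(u)=\mathbb E\max_iX_iQ_i(u)$. The convexity and homogeneity claims are immediate. The identity $F=Q_i$ holds because $(5/4)/(3/4)<2$.

For smoothness, note that

$$\mathbb E\max_iX_iq_i=\int\max_it_i\,\prod_i\frac{\varphi(t_i/q_i)}{q_i}\,dt$$

is a $C^\infty$ function of $q$ on the positive orthant. Each $Q_i$ is positive away from the origin, so $\nabla F$ is locally Lipschitz there. Being positively homogeneous of degree one, $\nabla F$ is globally Lipschitz. ∎

**Lemma A.2.** *For every $K=3^N$ with $N\ge1$, there is a $C^\infty$ unit-speed curve $\xi$ on the unit sphere of $\mathbb R^5$ with period $\Lambda\asymp K$. It stays within angle $0.15$ of $e_5$, satisfies $\|\xi''\|=\mathcal O(K)$, and obeys*

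$$\|\xi(t+s)-\xi(t)\|=\Omega\big(\min\{s,\sqrt{s/K}\}\big)\qquad(0\le s\le\Lambda/2).$$

*All implied constants are absolute.*

*Proof.* Define a $2\pi$-periodic curve in $\mathbb C^2=\mathbb R^4$ by

$$W(t)=\Big(\sum_{0\le j\le N,\ j\text{ even}}3^{-j}e^{\mathrm i9^jt},\ \sum_{0\le j\le N,\ j\text{ odd}}3^{-j}e^{\mathrm i9^jt}\Big).$$

Then $\|W\|\le3/2$, $\|W'\|=\mathcal O(K)$ and $\|W''\|=\mathcal O(K^3)$.

For $0<\vartheta\le\pi$, let $j\le N$ be the largest index with $x:=9^j\vartheta\le4$. In $W(t+\vartheta)-W(t)$, term $j$ has modulus $3^{-j}\cdot2\sin(x/2)$. In the same coordinate, the earlier terms contribute at most $3^{-j}x/8$ and the later terms at most $3^{-j}/4$.

If $j<N$, then $x\in(4/9,4]$. On this interval $2\sin(x/2)-x/8-1/4\ge1/8$, by concavity and evaluation at the endpoints. Also $3^{-j}\ge\sqrt\vartheta/2$.

If $j=N$, there are no later terms. In this case $2\sin(x/2)-x/8\ge x/4$ and $3^{-N}x=K\vartheta$.

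In both cases,

$$\|W(t+\vartheta)-W(t)\|\ge\tfrac1{16}\min\{K\vartheta,\sqrt\vartheta\}.$$

In particular, $\|W'\|\asymp K$.

Map $W$ to the sphere by $z\mapsto(z,10)/\|(z,10)\|$. This map is $C^\infty$ and bi-Lipschitz on $\{\|z\|\le3/2\}$, and its image lies within angle $0.15$ of $e_5$. The resulting curve has speed $\asymp K$ and acceleration $\mathcal O(K^3)$. Its arclength parametrization $\xi$ therefore has period $\Lambda\asymp K$ and $\|\xi''\|=\mathcal O(K)$.

Finally, two points at arclength distance $s\le\Lambda/2$ have parameter distance $\Omega(s/K)$ modulo $2\pi$. The last display then gives the claimed bound. ∎

The final lemma is the $C^{1,1}$ case of the Whitney–Glaeser extension theorem; see [3].

**Lemma A.3.** *Let $E\subset\mathbb R^n$. Suppose that the data $(\psi_x,p_x)\in\mathbb R\times\mathbb R^n$, $x\in E$, satisfy*

$$\|p_z-p_x\|\le M\|z-x\|,\qquad|\psi_z-\psi_x-\langle p_x,z-x\rangle|\le M\|z-x\|^2\qquad(x,z\in E).$$

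*Then there is a $C_nM$-smooth function $\psi$ on $\mathbb R^n$ with $\psi(x)=\psi_x$ and $\nabla\psi(x)=p_x$ for all $x\in E$, where $C_n$ depends only on $n$.*
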